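# Unique Factorization of Stochastic Processes: Identifiability of Nonlinear Independent Subspace Analysis via Spectral Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent subspace analysis (ISA) splits data into independent sources that may each be multidimensional. For linear mixtures, the irreducible sources are known to be unique apart from a Gaussian part. For nonlinear mixtures of time series, existing guarantees assume scalar sources, auxiliary variables, or a restricted mixing map. We prove the nonlinear uniqueness theorem. The sources may take values in arbitrary standard Borel spaces, their number is unknown, and the mixing is any measurable injection. We assume that different states make different, imperfect predictions about other times. Then the irreducible sources are identifiable if and only if no two of them are recodings of the same Gaussian process. Even in that case, their number and their laws up to recoding are identifiable. No density, moment, smoothness or Markov assumption is needed, and the result also covers multi-view data. The proof builds, from the observed law alone, features in which every independent decomposition is linear.

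## 1 Introduction

Independent component analysis (ICA) recovers independent scalar sources from a mixture [3]. Independent subspace analysis lets each source be a vector with arbitrary dependence among its coordinates [2, 24]. Its basic theorem, due to Gutch and Theis [8], says that a random vector with finite covariance has an essentially unique linear decomposition into irreducible independent parts, apart from a Gaussian part. Under nonlinear mixing this fails for independent samples [14]. Temporal dependence restores identifiability for smooth scalar sources [10, 13, 20]. To our knowledge, it has remained open whether it restores the full subspace theorem.

**Motivation.** The independent parts of a scene are rarely scalar. An object has a position, an orientation and discrete attributes, and these evolve together. Recovering such objects from video is a nonlinear ISA problem in which neither the number of objects nor their state spaces are known. Leading guarantees for object-centric learning restrict the decoder [1, 15]. We ask when independent motion is enough.

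**Challenges.** Standard proofs differentiate a log-density and show that a Jacobian has one nonzero entry per row. With subspaces, two representations may have different numbers of blocks, of different sizes. With discrete states, singular transitions or nonsmooth mixing, there is nothing to differentiate.

We work instead with the conditional expectation operator between two times. Independent sources make this operator a tensor product. A product of centered functions of two sources is less predictable than either function. If we extract features in decreasing order of predictability, each such product is therefore already a function of earlier features when we reach it. Subtracting a conditional expectation removes it exactly.

**Contributions.** ① We construct one family of features that is linear for all independent decompositions of a process. ② We prove that irreducible sources are identifiable exactly when no Gaussian source is repeated. For processes with densities, we also prove that a decomposition into irreducible sources exists. ③ We show by counterexamples that our dependence assumption cannot be dropped, or weakened to the absence of a component shared between two times.

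## 2 Problem setup and target

Let $S^i=(S^i_t)_{t\in\mathbb T}$, $i\in I$, be finitely or countably many independent processes with values in standard Borel spaces. We observe

$$X_t=f_t\big((S^i_t)_{i\in I}\big),\tag{1}$$

where $f_t$ is a Borel map into a standard Borel space, injective on a Borel set of full measure. Our results hold in each of two models.

- **Multi-view model.** The index set $\mathbb T$ is arbitrary, and all maps may depend on $t$. This includes nonstationary time series.
- **Stationary model.** Here $\mathbb T=\mathbb Z$ or $\mathbb R$ and the sources are stationary. Neither $f_t$ nor the maps $a_t$ below depend on $t$.

All σ-fields are completed, and $L^2_0$ denotes centered square-integrable variables. A *factor* of $X$ is a family $\mathcal A_t=\sigma(a_t(X_t))$ with $a_t$ Borel. We write $\mathcal A$ both for the family and for $\bigvee_t\mathcal A_t$. A *factorization* is a collection of independent factors $\mathcal A^i$ with $\bigvee_i\mathcal A^i_t=\sigma(X_t)$ for every $t$. Representations (1) correspond to factorizations through $\mathcal S^i_t=\sigma(S^i_t)$. A *splitting* is a factorization with two factors.

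A nonconstant random process is *prime*, or irreducible, if it has no splitting into two nontrivial factors. Processes $S,S'$ are *isomorphic* if there are maps $a_t$ with $\sigma(a_t(S_t))=\sigma(S_t)$ such that $(a_t(S_t))_t$ has the law of $S'$. A source is *Gaussian* if it is isomorphic to a centered Gaussian process with values in $\mathbb R^m$, $m\le\infty$.

Prime sources are *identifiable* if every factorization of $X$ into primes is a permutation of $(\mathcal S^i)_{i\in I}$. Each source is then recovered up to an invertible recoding.

## 3 Identifiability theory

### 3.1 Linear mixtures

We first need a form of the linear theorem that allows infinite dimension, several times, and no moments.

A *feature family* consists of vector spaces $F_t$ of real random variables that contain the constants and satisfy $\sigma(F_t)=\sigma(X_t)$. In the stationary model, $F_t$ is the time shift of $F_0$. The family is *additive* for a splitting $(\mathcal A^1,\mathcal A^2)$ if each $f\in F_t$ is a sum $f^1+f^2$ with $f^i\in F_t$ measurable for $\mathcal A^i_t$. For a linear mixture, the affine functions of $X_t$ have this property.

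**Theorem 3.1 (Common refinement).** *Let a feature family be additive for two splittings $(\mathcal A^1,\mathcal A^2)$ and $(\mathcal B^1,\mathcal B^2)$. Then there are four factors $\mathcal R^{ij}$, $i,j\in\{1,2\}$, and closed subspaces $H_t\subset L^2_0(X_t)$ with the following properties.*

1. *The closed span $H$ of the $H_t$ consists of jointly Gaussian variables. The four factors $\mathcal R^{ij}$ and $\sigma(H)$ are independent.*
2. *The operators $P_i=\mathbb E[\,\cdot\mid\mathcal A^i]$ and $Q_j=\mathbb E[\,\cdot\mid\mathcal B^j]$ preserve each $H_t$. On $H$, we have $P_1+P_2=Q_1+Q_2=\mathrm{Id}$, and $P_1Q_1-Q_1P_1$ is injective.*
3. *For all $t,i,j$,*
$$\mathcal A^i_t=\mathcal R^{i1}_t\vee\mathcal R^{i2}_t\vee\sigma(P_iH_t),\qquad \mathcal B^j_t=\mathcal R^{1j}_t\vee\mathcal R^{2j}_t\vee\sigma(Q_jH_t).$$

**Proof sketch.** Each splitting defines a projection on the features. Third derivatives of the log-characteristic function vanish along the range of their commutator, so this range is Gaussian. Once it is removed, the projections commute and define the four factors. Appendix A.2 has the full proof.

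### 3.2 General nonlinear mixtures

**Assumptions.** For a countable set $U\subset\mathbb T\setminus\{t\}$, write $X_U=(X_s)_{s\in U}$. The *predictive σ-field* is

$$\mathcal P(t\mid U)=\sigma\big(\mathbb E[\phi(X_U)\mid X_t]:\phi\text{ bounded and measurable}\big).$$

Call $U$ *admissible for $t$* if at least one of the following holds.

- **(a)** The maximal correlation $\rho=\sup_{g,h}\operatorname{Corr}(g(X_t),h(X_U))$ is less than $1$.
- **(b)** The law of $(X_t,X_U)$ has a density with respect to the product of its marginals, and $\sigma(X_t)\cap\sigma(X_U)$ is trivial.

The last condition says that there is no common part in the sense of [5]. Any positive density satisfies (b).

> **Assumptions**
>
> **(S1) Equal observed laws.** Two representations (1), with sources $(S^i)_{i\in I}$ and $(\tilde S^j)_{j\in J}$, give the same finite-dimensional distributions of $X$.
>
> **(S2) Irreducibility.** All sources in both representations are prime.
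>
> **(S3) Predictive separation.** For every $t$, the σ-fields $\mathcal P(t\mid U)$, over admissible $U$, generate $\sigma(X_t)$.

Under (S1), we regard both sets of sources as functions of the same process $X$. Assumption (S2) excludes merging two sources and calling them one.

Assumption (S3) concerns only the observed law. It holds if, for one admissible $U$, distinct values of $X_t$ give distinct conditional laws of $X_U$. For finitely many sources this can be checked source by source, using the same $U$ and the same alternative (a) or (b). The reason is that conditional expectation operators tensorize [27].

For $U$ of type (a), let $Kf=\mathbb E\big[\mathbb E[f\mid X_U]\mid X_t\big]$ on $L^2(X_t)$, and put $r=(1+\rho^2)/2$. Define spectral subspaces and their deflations by

$$V_n=\operatorname{ran}\mathbf 1_{(r^{n+1},1]}(K),\qquad D_n=\big\{f-\mathbb E[f\mid\sigma(V_{n-1})]:f\in V_n\big\},\tag{2}$$

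for $n\ge0$ and $n\ge1$ respectively. For $U$ of type (b), use (2) under the reweighted law (9) in Appendix A.3. If both types apply, use (b). Let $F_t$ be the span of the constants and of all $D_n$, over all admissible $U$.

**Theorem 3.2 (Linearization).** *Under (S3), $(F_t)$ is a feature family that is additive for every splitting of $X$.*

**Theorem 3.3 (Identifiability of nonlinear ISA).** *Assume (S1)–(S3). There is a bijection $\pi:I\to J$ with the following properties.*

1. *$\tilde S^{\pi(i)}$ is isomorphic to $S^i$ for every $i$.*
2. *$\sigma(\tilde S^{\pi(i)}_t)=\sigma(S^i_t)$ for all $t$, unless $S^i$ is Gaussian and isomorphic to another source $S^{i'}$.*
3. *The indices for which this equality fails fall into groups $I'$ of isomorphic Gaussian sources. In suitable Gaussian coordinates, $(S^i_t)_{i\in I'}$ and $(\tilde S^{\pi(i)}_t)_{i\in I'}$ have the same closed linear span at every $t$.*

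*Moreover, prime sources satisfying (S3) are identifiable if and only if no two of them are isomorphic Gaussian sources.*

**Proof sketch.** Apply Theorems 3.2 and 3.1 to the splittings that separate $S^i$ from the rest and $\tilde S^j$ from the rest. Primality leaves three options: the two sources coincide, are independent, or are correlated copies of one Gaussian process. The resulting squared correlations form a doubly stochastic matrix, which yields $\pi$. Full proofs are in Appendices A.3 and A.4.

The next result shows that, for processes with densities, a representation satisfying (S2) is always available.

**Theorem 3.4 (Existence).** *Suppose that (S3) holds using only sets of type (b). In the multi-view model, suppose also that $\mathbb T$ is countable. Then $X$ has a factorization into at most countably many primes.*

In continuous time, separation of states is automatic.

**Corollary 3.5 (Continuous time).** *Let $\mathbb T$ be a nondegenerate interval. Let the sources be prime, take values in Polish spaces, and be continuous in probability. Suppose that $\{s\}$ is admissible for $t$ whenever $s\ne t$. Then the sources are identifiable if and only if no two of them are isomorphic Gaussian sources.*

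## 4 Examples and counterexamples

We use the stationary model with $\mathbb T=\mathbb Z$. Appendix A.6 contains the verifications.

### 4.1 Identifiable families

Each of the following sources is prime and non-Gaussian, and satisfies (S3) with $U=\{t+1\}$ of type (a).

| Source | Notable property |
|---|---|
| Keep the state with probability $\varepsilon\in(0,1)$, otherwise redraw it from any nondegenerate law | May have no joint density |
| Markov chain on a prime number of states, with positive and distinct transition rows | Discrete state |
| Brownian motion on a sphere | Dependent coordinates on a manifold |

Any finite collection of such sources, identical copies included, is therefore identifiable from any measurable injective mixture.

Classical nonlinear ICA is also covered. Consider a real source for which $(S_0,S_1)$ has a positive $C^1$ density on the square of an open interval, and distinct states have distinct conditional laws. Such a source is automatically prime.

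### 4.2 The identifiability boundary

In each example below, two prime non-Gaussian sources are not identifiable.

**No prediction.** Let $S^1,S^2$ be sequences of independent fair bits. Then $(S^1,S^1\oplus S^2)$ is another prime factorization. Every $U$ is admissible, but the predictive σ-fields are trivial.

**Perfect prediction.** The same construction works for two fair bits that are constant in time. Predictions now separate the states, but there is a common part.

**Almost perfect prediction.** Let $S_0$ be a Haar-distributed character of the discrete group $\mathbb Q$, and let $W$ be an independent two-sided Brownian motion. Put $S_t(q)=S_0(q)e^{\mathrm iqW_t}$. Two independent copies are not identifiable, although predictions separate the states and no two times have a common part. Here $\rho=1$. Thus the density requirement cannot be removed from (b).

## 5 Related work

Linear ISA uniqueness is due to Theis [24] and Gutch and Theis [8], in the tradition of Darmois–Skitovich theorems [6]. Lahat and Jutten [16] treat linear Gaussian multi-view subspaces using Schur's lemma. Theorem 3.1 adapts this theory. Its proof borrows Harrison's argument that the center of a cubic form is commutative [12], and the geometry of two projections [9]. Additive features are analogous to the first chaos of a noise [25].

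For nonlinear mixtures, [10, 13, 20] give sufficient conditions for scalar temporal sources under smoothness assumptions on the densities and the mixing. Scalar Gaussian processes are treated in [11], scalar multi-view sources in [7], and partially redrawn scalar factors in [18]. Results for subspaces use auxiliary variables with rank conditions [21], or restrict the decoder [1, 15]. Theorem 3.3 gives a necessary and sufficient condition with no restriction on source dimension or smoothness.

The closest antecedent of (2) is extended slow feature analysis [23]. It extracts a slowest scalar source and projects out nonlinear functions of it. Product eigenfunctions also underlie [22], and Levin [17] separates subsystems using a metric built from local velocity covariances. We take the idea of deflation from [23]. Applying it to whole spectral bands makes it exact for sources of any dimension, with repeated or continuous spectrum. Unique factorization theorems for Riemannian manifolds [4] and relational structures [19] are analogues of our result, but the proofs do not use them.

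## 6 Discussion and limitations

Under predictive separation, nonlinear ISA reduces exactly to linear ISA in features determined by the observed law. Beyond permutation and recoding, the only ambiguity is the mixing of identical Gaussian sources.

The results concern population laws and give no sample complexity. They require exact independence and injective mixing, which excludes interacting or occluded objects. Primality is meant in the measurable sense and depends on which of the two models is used. Finally, (S3) cannot be omitted from the theorem, but we do not claim that every process violating it is unidentifiable.

## Appendix A: Deferred technical material

In the stationary model, time shifts act on random variables and preserve their laws. Every family of σ-fields or subspaces constructed below commutes with these shifts. Each family of σ-fields is therefore a factor in the stationary sense.

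### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $(\mathcal F_l)_{l\in L}$ be countably many independent σ-fields.*

1. *If $\mathcal C_l\subset\mathcal F_l$ for $l=1,2$ and $f\in L^2(\mathcal F_1)$, then $\mathbb E[f\mid\mathcal C_1\vee\mathcal C_2]=\mathbb E[f\mid\mathcal C_1]$. Hence $\mathcal C_1\vee\mathcal C_2=\mathcal F_1\vee\mathcal F_2$ forces $\mathcal C_l=\mathcal F_l$.*
2. *Let $L'\subset L$. A variable that is measurable for $\bigvee_l\mathcal F_l$, and for $\bigvee_{l\ne j}\mathcal F_l$ for every $j\notin L'$, is measurable for $\bigvee_{l\in L'}\mathcal F_l$.*

*Proof.* For part 1, test against products of indicators. For part 2, we may assume that the variable is bounded. The space $L^2(\bigvee_l\mathcal F_l)$ is the orthogonal sum of the spaces $\bigotimes_{l\in u}L^2_0(\mathcal F_l)$ over finite $u\subset L$. Measurability for $\bigvee_{l\ne j}\mathcal F_l$ means that all components with $j\in u$ vanish. ∎

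**Lemma A.2 (Alternating projections [26]).** *If $P,Q$ are orthogonal projections on a Hilbert space, then $(PQ)^m$ converges strongly to the orthogonal projection onto $\operatorname{ran}P\cap\operatorname{ran}Q$.*

### A.2 Proof of Theorem 3.1

**Step 0: Two projections.** Let $F$ be a linear complement of the constants in $\sum_tF_t$, and replace $F_t$ by $F_t\cap F$. A variable measurable for both $\mathcal A^1$ and $\mathcal A^2$ is constant. Hence each $f\in F$ is uniquely a sum $P_1f+P_2f$, with $P_if\in F$ measurable for $\mathcal A^i$. The maps $P_i$ are complementary linear projections preserving each $F_t$. Define $Q_j$ in the same way.

Write $P=P_1$, $Q=Q_1$, and

$$C=PQ-QP,\qquad N=CF,\qquad N_t=CF_t.$$

Since $PC=C(1-P)$ and $QC=C(1-Q)$, both projections preserve $N$ and each $N_t$.

**Step 1: Third derivatives.** Put $\chi(f)=\mathbb Ee^{\mathrm if}$. Call $f$ *regular* if $\chi(sf)\ne0$ for $0\le s\le1$. Every $f\in F$ has a regular positive multiple.

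Fix a regular $f$. In any finite-dimensional subspace of $F$ containing $f$, the function $\chi$ has a continuous logarithm $\psi$, with $\psi(0)=0$, on a convex open neighborhood of the segment $[0,f]$. For $a\in P_1F$, $b\in P_2F$ and $w\in F$, independence gives

$$\chi(w+a+b)\chi(w)=\chi(w+a)\chi(w+b).$$

If $a,b$ lie in the subspace, the mixed second differences of $\psi$ in these directions lie in $2\pi\mathrm i\mathbb Z$. By continuity they vanish for small steps. Thus $\partial_a\partial_b\psi=0$ as a distribution, and

$$\partial_{Pu}\partial_v\psi=\partial_{Pu}\partial_{Pv}\psi=\partial_u\partial_{Pv}\psi\tag{3}$$

whenever the subspace contains $u,v,Pu,Pv$. The same holds for $Q$.

Now fix $n=Cg$ and a finite-dimensional space $E\subset F$ containing $f$ and $n$. Work first in the span of $E$, $PE$, $QE$ and $g,Pg,Qg,PQg,QPg$. Write $\tau(u,v,w)=\partial_u\partial_v\partial_w\psi$. For $h,k\in E$, equation (3) gives

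$$\tau(PQg,h,k)=\tau(Qg,Ph,k)=\tau(g,Ph,Qk)=\tau(Pg,h,Qk)=\tau(QPg,h,k).$$

Hence $\partial_n\partial_h\partial_k\psi=0$. For a continuous function, mollification shows that this is equivalent to the vanishing of the corresponding small third differences. The identity therefore restricts to $E$.

It follows that $\partial_n\psi(w)=\alpha(n)-\beta(n,w)$ is affine in $w$ on a convex neighborhood of $[0,f]$ in $E$. For $w$ in that neighborhood and small real $s$,

$$\chi(w+sn)=\chi(w)\exp\big(s\alpha(n)-s\beta(n,w)-\tfrac12s^2\beta(n,n)\big).\tag{4}$$

The number $\beta(n,w)$ is determined by $\chi$ near $0$ on the span of $n$ and $w$. It therefore does not depend on $E$ or $f$. Since it equals $-\partial_n\partial_w\psi$ near $0$, it is bilinear on $N\times F$ and symmetric on $N\times N$. By (3),

$$\beta(Pn,w)=\beta(n,Pw),\qquad\beta(Qn,w)=\beta(n,Qw).\tag{5}$$

Finally, $\chi(-w)=\overline{\chi(w)}$ shows that $\beta$ is real and $\alpha$ is imaginary.

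**Step 2: The Gaussian space.** Take $w=0$ in (4). Since $|\chi|\le1$, we have $\beta(n,n)\ge0$. The characteristic function of $n$ agrees near zero with a Gaussian one, so $n$ has the same moments and is Gaussian. Thus $N$ is a Gaussian space with covariance $\beta$.

Extend $n\mapsto\mathbb En$ linearly from $N$ to $F$, and subtract this constant from each feature. This only changes the complement chosen in Step 0, and it leaves $\beta$ unchanged. We may therefore assume that $N$ is centered.

Let $H$ and $H_t$ be the $L^2$ closures of $N$ and $N_t$. On $N$, the maps $P_i,Q_j$ are the conditional expectations in the theorem. They extend to complementary orthogonal projections on $H$ preserving each $H_t$.

For regular $f$, the function $s\mapsto\chi(f+sn)$ is entire, because $n$ is Gaussian. Hence (4) with $w=f$ holds for all real $s$. Using $|\chi|\le1$ and optimizing in $s$ gives

$$\beta(n,f)^2\le2\|n\|_2^2\log\frac1{|\chi(f)|}.$$

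By scaling, $\beta(\cdot,f)$ is a bounded functional on $N$ for every $f\in F$. There is thus a linear map $\gamma:F\to H$ with $\langle n,\gamma f\rangle=\beta(n,f)$. It is the identity on $N$, and by (5) it commutes with $P$ and $Q$.

**Step 3: Removing the Gaussian part.** For $f\in F$,

$$Cf=\gamma Cf=C\gamma f.\tag{6}$$

So $C$ has dense range on $H$. It is skew-adjoint, and hence injective on $H$. This proves part 2.

Both $H_t$ and its orthogonal complement in $H$ are $C$-invariant. If $f\in F_t$, then (6) gives $C\gamma f\in H_t$. Injectivity now yields $\gamma f\in H_t$.

Define

$$Z^{ij}_t=(1-\gamma)P_iQ_jF_t,\qquad\mathcal R^{ij}_t=\sigma(Z^{ij}_t).$$

The map $1-\gamma$ vanishes on $N$, so $(1-\gamma)P_iQ_j=(1-\gamma)Q_jP_i$. For $g\in F_t$, the variable $(1-\gamma)P_ig=P_ig-P_i\gamma g$ is $\mathcal A^i_t$-measurable. The analogous statement holds for $Q_j$. Therefore

$$\mathcal R^{ij}_t\subset\mathcal A^i_t\cap\mathcal B^j_t,\qquad F_t\subset H_t+\sum_{i,j}Z^{ij}_t.$$

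In part 3, each right-hand side is contained in its left-hand side. For either splitting, the two right-hand sides together generate $\sigma(F_t)=\sigma(X_t)$. Lemma A.1(1) gives equality.

**Step 4: Independence.** Take $z_{ij}\in\sum_tZ^{ij}_t$ and $h\in H$. Using first one splitting and then the other,

$$\chi\Big(h+\sum_{i,j}z_{ij}\Big)=\prod_{i,j}\chi(z_{ij}+Q_jP_ih).\tag{7}$$

The function $R_{ij}(h)=\chi(z_{ij}+h)/\chi(h)$ is well defined and continuous on the Gaussian space $H$. Independence gives $R_{ij}(h)=R_{ij}(P_ih)=R_{ij}(Q_jh)$.

The intersection $P_iH\cap Q_jH$ lies in $\ker C=\{0\}$. By Lemma A.2,

$$R_{ij}(h)=\lim_mR_{ij}\big((P_iQ_j)^mh\big)=R_{ij}(0)=\chi(z_{ij}).$$

Equation (7) with all $z_{ij}=0$ says $\chi(h)=\prod_{i,j}\chi(Q_jP_ih)$. Hence the right side of (7) equals $\chi(h)\prod_{i,j}\chi(z_{ij})$. This proves part 1. ∎

We record one consequence. If $\mathcal R^{11}$ and $\mathcal R^{12}$ are trivial, then $(1-\gamma)Pf$ is constant for every $f\in F_t$. Since also $PN_t\subset PF_t$,

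$$PH_t=\overline{\{f-\mathbb Ef:\ f\in F_t\text{ is }\mathcal A^1_t\text{-measurable}\}}.\tag{8}$$

In this case $PH_t$ does not depend on the second splitting. The symmetric statement holds for $QH_t$.

### A.3 Proof of Theorem 3.2

Fix $t$ and an admissible $U$, and write $\xi=X_t$, $\eta=X_U$. A splitting of $X$ gives independent pairs $(\xi^1,\eta^1)$ and $(\xi^2,\eta^2)$, with $\sigma(\xi)=\sigma(\xi^1,\xi^2)$ and $\sigma(\eta)=\sigma(\eta^1,\eta^2)$. It suffices to show that the spaces $D_n$ generate $\mathcal P(t\mid U)$ and that each is additive. Steps 1 and 2 treat type (a).

**Step 1: Generation.** On $L^2_0(\xi)$ we have $0\le K\le\rho^2\le r$. So $V_0$ consists of the constants. Put $\mathcal V_n=\sigma(V_n)$. Definition (2) gives $\mathcal V_n=\mathcal V_{n-1}\vee\sigma(D_n)$, and hence $\mathcal V_n=\sigma(D_1,\dots,D_n)$.

The union of the $V_n$ is dense in $(\ker K)^\perp$. This space is the closure of $\{\mathbb E[\phi(\eta)\mid\xi]:\phi\text{ bounded}\}$. The $D_n$ therefore generate $\mathcal P(t\mid U)$.

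**Step 2: Additivity.** We have $L^2(\xi)=L^2(\xi^1)\otimes L^2(\xi^2)$ and $K=K^1\otimes K^2$, where $K^i$ is the restriction of $K$ to $L^2(\xi^i)$. Each summand of

$$L^2(\xi)=\mathbb R\oplus L^2_0(\xi^1)\oplus L^2_0(\xi^2)\oplus\big(L^2_0(\xi^1)\otimes L^2_0(\xi^2)\big)$$

is $K$-invariant. Thus $V_n=V^1_n+V^2_n+W_n$, where $V^i_n=V_n\cap L^2(\xi^i)$ and $W_n$ is the part of $V_n$ in the last summand.

On that summand, the joint spectrum of $K^1\otimes\mathrm{Id}$ and $\mathrm{Id}\otimes K^2$ lies in $[0,r]^2$. If $\lambda_1,\lambda_2\le r$ and $\lambda_1\lambda_2>r^{n+1}$, then both $\lambda_i>r^n$. The spectral theorem gives

$$W_n\subset V^1_{n-1}\otimes V^2_{n-1}\qquad(n\ge1).$$

Write $\mathcal V^i_n=\sigma(V^i_n)$. Every member of $W_n$ is then measurable for $\mathcal V^1_{n-1}\vee\mathcal V^2_{n-1}$. In particular, $\mathcal V_n=\mathcal V^1_n\vee\mathcal V^2_n$ for all $n$.

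For $f=f^1+f^2+w\in V_n$, the term $w$ is $\mathcal V_{n-1}$-measurable. Hence

$$f-\mathbb E[f\mid\mathcal V_{n-1}]=\sum_{i=1}^2\big(f^i-\mathbb E[f^i\mid\mathcal V_{n-1}]\big).$$

The $i$th term lies in $D_n$. By Lemma A.1(1), it equals $f^i-\mathbb E[f^i\mid\mathcal V^i_{n-1}]$, which is a function of $\xi^i$.

**Step 3: Reduction of (b) to (a).** Let $(\xi,\eta)$ have law $k(x,y)\mu(dx)\nu(dy)$, where $\mu,\nu$ are the marginals. The operator $M:L^2(\nu)\to L^2(\mu)$ with kernel $\sqrt k$ is Hilbert–Schmidt, because $\iint k\,d\mu\,d\nu=1$. Let $s_0>0$ be its norm, and let $u,v$ be any unit singular vectors for $s_0$.

We have $\langle|u|,M|v|\rangle\ge\langle u,Mv\rangle=s_0$, so equality holds. This implies $u(x)v(y)\ge0$ almost everywhere on $\{k>0\}$, and also

$$M|v|=s_0|u|,\qquad M^*|u|=s_0|v|.$$

The last two identities show that $u(\xi)=0$ if and only if $v(\eta)=0$, almost surely. Hence $\operatorname{sign}u(\xi)=\operatorname{sign}v(\eta)$ almost surely. By (b), this sign is a nonzero constant. Two functions of strict constant sign cannot be orthogonal, so $s_0$ is simple. Take $u,v>0$, and define

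$$\hat{\mathbb P}(dx,dy)=s_0^{-1}u(x)\sqrt{k(x,y)}\,v(y)\,\mu(dx)\nu(dy).\tag{9}$$

Its marginals $u^2\mu$ and $v^2\nu$ are equivalent to $\mu$ and $\nu$. It has three further properties.

- Its conditional expectation operator is $\phi\mapsto M(v\phi)/(s_0u)$, which is unitarily equivalent to $M/s_0$. Since $M$ is compact and $s_0$ is simple, the maximal correlation is less than $1$. The spaces $V_n$ and $D_n$ are finite-dimensional.
- Under a splitting, $k=k^1k^2$ and $M=M^1\otimes M^2$. Simplicity gives $u=u^1\otimes u^2$ and $v=v^1\otimes v^2$. The two pairs thus remain independent under $\hat{\mathbb P}$.
- Its conditional density given $x$ is the normalization of $\sqrt{k(x,\cdot)}\,v$. This function and $k(x,\cdot)$ determine each other measurably in the separable space $L^1(\nu)$. The predictive σ-field is therefore unchanged.

Steps 1 and 2, applied under $\hat{\mathbb P}$, finish the proof. ∎

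### A.4 Proof of Theorem 3.3

**Step 1: Three cases.** Write $\mathcal S^{-i}$ for the factor generated by all sources other than $S^i$. For each $(i,j)$, apply Theorem 3.1 to $(\mathcal S^i,\mathcal S^{-i})$ and $(\tilde{\mathcal S}^j,\tilde{\mathcal S}^{-j})$, using the features of Theorem 3.2. If $H\ne0$, then $PH$ and $QH$ are both nonzero, because the commutator is injective. Primality leaves exactly three cases.

- **Equal.** Here $H=0$ and $\mathcal R^{11}$ is nontrivial. Then $\mathcal S^i=\mathcal R^{11}=\tilde{\mathcal S}^j$. Put $c_{ij}=1$.
- **Disjoint.** Here $H=0$ and $\mathcal R^{11}$ is trivial. Then $\mathcal S^i\subset\tilde{\mathcal S}^{-j}$ and $\tilde{\mathcal S}^j\subset\mathcal S^{-i}$. Put $c_{ij}=0$.
- **Gaussian.** Here $H\ne0$. Then $\mathcal R^{11},\mathcal R^{12},\mathcal R^{21}$ are trivial, $\mathcal S^i_t=\sigma(PH_t)$ and $\tilde{\mathcal S}^j_t=\sigma(QH_t)$.

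In the Gaussian case, write $H^i_t=PH_t$ and $\tilde H^j_t=QH_t$, with closed spans $H^i$ and $\tilde H^j$ over $t$. By (8), $H^i_t$ does not depend on $j$, and $\tilde H^j_t$ does not depend on $i$.

**Step 2: The Gaussian case.** The operator $PQP$ on $H^i$ is self-adjoint and preserves each $H^i_t$, and so do its spectral projections. A nontrivial spectral projection would divide $H^i$ into two nonzero orthogonal subspaces, compatibly with every $H^i_t$. Orthogonal Gaussian subspaces are independent, so this would contradict primality.

Thus $PQP=cP$ on $H$, and likewise $QPQ=c'Q$. Both constants equal $\|QP\|^2$; call this number $c_{ij}$. If it were $0$ or $1$, the projections would commute. So $0<c_{ij}<1$.

The map $c_{ij}^{-1/2}Q$ is an isometry from $H^i$ onto $\tilde H^j$, with inverse $c_{ij}^{-1/2}P$. It sends $H^i_t$ onto $\tilde H^j_t$. Choose a countable dense subset of each $H^i_t$, using shifts of one subset in the stationary model. These variables form a Gaussian process generating $\mathcal S^i$. Their images have the same joint law and generate $\tilde{\mathcal S}^j$. Hence $S^i$ and $\tilde S^j$ are isomorphic Gaussian sources. They are dependent, because $c_{ij}>0$.

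**Step 3: The matrix $(c_{ij})$ is doubly stochastic.** Fix $i$. If some pair $(i,j)$ is equal, then $S^i$ is independent of every other $\tilde S^{j'}$. All other pairs in that row are then disjoint, and the row sums to $1$.

Otherwise, let $J_i$ be the set of $j$ for which $(i,j)$ is Gaussian. By Lemma A.1(2), $\mathcal S^i\subset\bigvee_{j\in J_i}\tilde{\mathcal S}^j$. So $J_i$ is nonempty.

Take $h\in H^i$ and put $h_j=\mathbb E[h\mid\tilde{\mathcal S}^j]$. For $j\in J_i$, we have $h_j\in\tilde H^j$ and $\|h_j\|^2=c_{ij}\|h\|^2$. For other $j$, we have $h_j=0$. In both cases, $h-h_j$ is $\tilde{\mathcal S}^{-j}$-measurable.

The $h_j$ are projections of $h$ onto orthogonal subspaces, so $\sum_jh_j$ converges in $L^2$. The centered variable $h-\sum_jh_j$ is measurable for every $\tilde{\mathcal S}^{-j}$. It vanishes by Lemma A.1(2). Therefore

$$\sum_jc_{ij}=1,\qquad H^i_t\subset\bigoplus_{j\in J_i}\tilde H^j_t.\tag{10}$$

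The same argument applies to columns.

**Step 4: Matching.** Join $i$ to $j$ when $c_{ij}>0$. For each connected component $(I',J')$ of this bipartite graph,

$$|I'|=\sum_{i\in I',\,j\in J'}c_{ij}=|J'|,$$

where both sets may be countably infinite. Choose a bijection on each component, and let $\pi$ be their union.

A component is either a single equal pair or has only Gaussian edges. In the second case, all its sources are isomorphic and Gaussian, and $|I'|\ge2$ because each $c_{ij}<1$. By (10) and its column version,

$$\bigoplus_{i\in I'}H^i_t=\bigoplus_{j\in J'}\tilde H^j_t.$$

This proves parts 1–3 and the sufficiency claim.

**Step 5: Necessity.** Suppose that $S^1,S^2$ are isomorphic Gaussian sources. Recode them as independent copies $G^1,G^2$ of one centered Gaussian process. Then $(G^1\pm G^2)/\sqrt2$ are again independent copies of that process, and are therefore prime. Together with the remaining sources, they factorize $X$. Each is dependent on both $S^1$ and $S^2$, so neither generates one of the original factors. ∎

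### A.5 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Build the features using only sets of type (b), and work modulo constants. Each splitting defines a projection on $F=\sum_tF_t$, as in Appendix A.2. By Zorn's lemma, there is a maximal commuting family $\mathfrak F$ of such projections.

Each $F_t$ is spanned by finite-dimensional spaces $D_n$ that all these projections preserve. Simultaneous diagonalization gives

$$F_t=\bigoplus_\omega F^\omega_t,\qquad F^\omega_t=\{f\in F_t:Pf=\omega(P)f\ \text{ for all }P\in\mathfrak F\},$$

where $\omega$ ranges over maps $\mathfrak F\to\{0,1\}$. The factors $\mathcal S^\omega_t=\sigma(F^\omega_t)$ generate $\sigma(X_t)$.

These factors are independent. Given finitely many distinct $\omega$, some $P\in\mathfrak F$ divides them into two nonempty groups on opposite sides of a splitting, and we can use induction. Only countably many of the factors are nontrivial, because each $L^2(X_t)$ is separable. Discard the trivial ones.

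Suppose that $\mathcal S^\omega$ splits as $(\mathcal C,\mathcal D)$. Then $\mathcal C$ and $\mathcal D\vee\mathcal S^{-\omega}$ split $X$. The corresponding projection $P^*$ vanishes on $F^{\omega'}_t$ for $\omega'\ne\omega$. It preserves $F^\omega_t$, since every $\mathcal S^\omega_t$-measurable member of $F_t$ lies in $F^\omega_t$.

Hence $P^*$ commutes with $\mathfrak F$, and by maximality it belongs to $\mathfrak F$. It therefore acts as the same scalar, $0$ or $1$, on every $F^\omega_t$. So $\mathcal C$ or $\mathcal D$ is trivial, and $\mathcal S^\omega$ is prime. ∎

*Proof of Corollary 3.5.* For bounded continuous $\phi$, we have $\mathbb E[\phi(S^i_s)\mid X_t]\to\phi(S^i_t)$ in $L^1$ as $s\to t$. The σ-fields $\mathcal P(t\mid\{s\})$ thus generate $\sigma(X_t)$, and Theorem 3.3 applies. ∎

### A.6 Verification of the examples

For a single source, let $K$ be the operator of Section 3.2 with $t=0$ and $U=\{1\}$. We use two observations.

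1. Under a splitting, the product of eigenfunctions from the two factors is an eigenfunction, and the eigenvalues multiply.
2. A source is not Gaussian if $K$ has pure point spectrum and all its eigenfunctions are bounded. For a Gaussian source, the closed linear span of the coordinates at time $0$ is $K$-invariant, so it would contain a nonzero Gaussian eigenfunction.

**Keep or redraw.** Here $K=\varepsilon^2\mathrm{Id}$ on $L^2_0$, which gives (S3). A nontrivial splitting would produce the eigenvalue $\varepsilon^4$. The source is not Gaussian, because $0<\mathbb P(S_0=S_1)<1$.

**Finite chains.** Positivity gives $\rho<1$, and distinct rows give separation. A nontrivial splitting would factor the number of states. A nontrivial Gaussian source has infinitely many states.

**Spheres.** The operator $K$ is injective with $\rho<1$, and its eigenfunctions are spherical harmonics. So (S3) holds and the source is not Gaussian.

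The top eigenspace on $L^2_0$ consists of the linear functions and has eigenvalue $\rho^2$. Under a splitting, it is the sum of its parts in the two factors, because $K\le\rho^4$ on the mixed summand. Two independent nonzero linear functions would be orthogonal. They could then not be near their maxima simultaneously, contradicting independence. Hence one factor contains all linear functions, and the other is trivial.

**Smooth scalar sources.** Suppose there is a nontrivial splitting. The density ratio factors as $k=k^1k^2$, and separation of states implies that neither $k^i$ is constant.

Let $p$ be the joint Lebesgue density. By Fubini's theorem, we can choose $y,y'$ with the same second factor such that $x\mapsto p(x,y)/p(x,y')$ is almost surely a nonconstant function of the first factor. Do the same with the factors exchanged.

This gives two independent nonconstant $C^1$ functions of $S_0$. Each has a law with a nonzero absolutely continuous part, so their joint law has one too. But that law is carried by a $C^1$ curve, which is a null set in the plane. This is a contradiction.

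**Characters of $\mathbb Q$.** The pair of sources is a random character of $\mathbb Q^2$, namely $X_t(q)=X_0(q)e^{\mathrm iq\cdot W_t}$, with $W$ a planar Brownian motion. At lag $s$, the functions $X_0(q)$ form an orthonormal eigenbasis of the complexified operator, with eigenvalues $e^{-|s||q|^2}$. The operator is injective, the eigenvalue $1$ is simple, and $\rho=1$. This gives the stated separation and the absence of a common part.

The rotation

$$O=\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix}$$

is an automorphism of $\mathbb Q^2$. It preserves both Haar measure on the dual group and the law of $W$. Hence the process $q\mapsto X_t(Oq)$ has the same law as $X$. Its coordinates give a second factorization into copies of $S$. This factorization is different, since $X_t(3/5,4/5)$ is not a function of either original source alone.

For one source, the nonconstant real eigenfunctions of $K$ are $\operatorname{Re}(cS_0(q))$ with $q>0$ and $c\neq0$. They are bounded, so the source is not Gaussian.

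Under a nontrivial splitting, each factor would contain such an eigenfunction, with frequencies $q,q'>0$. Their product would be an eigenfunction with eigenvalue $e^{-(q^2+q'^2)}$. But this product is a combination of eigenfunctions with eigenvalues $e^{-(q+q')^2}$ and $e^{-(q-q')^2}$, and both differ from that value. The source is therefore prime. ∎
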